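# Autocurriculum with an Imperfect Verifier: Tight Limits on the Savings

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning model that can check its own answers needs little teaching. Rajaraman et al. (2026a) showed that *autocurriculum* lowers the number of chain-of-thought demonstrations needed for error $\varepsilon$ from about $d/\varepsilon$ to $\widetilde O(d)$, where $d$ is the dimension of the model class. Their verifier never errs. How much of the saving remains if it errs with probability $\alpha$? We answer this with lower and upper bounds whose leading terms match up to constants. If the error probability is at most $\alpha$ and may vary across prompts, the cost is $\Theta(\alpha d/\varepsilon)$ demonstrations, so the exponential saving shrinks to a factor of $\alpha$. If it is the same on every prompt, extra prompts can replace demonstrations. With $n$ prompts and reasoning length $T$, the cost is

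$$\Theta\Big(\frac{\alpha d}{\varepsilon}\min\Big\{1,\frac{d\log T}{(1-2\alpha)^2\,n\varepsilon}\Big\}\Big).$$

The two noise models, which have nearly the same sample complexity in ordinary classification, are thus exponentially separated. For reinforcement learning, the optimal number of reference rollouts is the same quantity multiplied by the coverage coefficient. Noise therefore couples coverage to accuracy again.

## 1 Introduction

Worked solutions are an expensive form of supervision, while verdicts on final answers are cheap. Rajaraman et al. (2026a) proved that cheap verdicts can replace almost all worked solutions. Their algorithm, AutoTune, uses an outcome verifier to find the prompts on which it fails and requests chains of thought (CoTs) mainly there. It reaches error $\varepsilon$ with $\widetilde O(d/\varepsilon)$ prompts and $\widetilde O(d)$ demonstrations. In reinforcement learning (RL) from a reference model with coverage coefficient $C_{\mathsf{seq}}$, it needs only $\widetilde O(dC_{\mathsf{seq}})$ reference rollouts.

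These guarantees assume a perfect verifier, and the authors leave imperfect verification as an open problem. Real answer keys and unit tests contain mistakes (Zhu and Kang, 2026). One might expect such mistakes to be nearly harmless, since label noise at a constant rate below $1/2$ costs only logarithmic factors in classification (Massart and Nédélec, 2006). A curriculum, however, uses the verifier to locate *rare* failures. Once the model errs less often than the verifier, most rejections are false alarms. This raises the question:

> *How much supervision can any curriculum save when the verifier is noisy?*

### 1.1 Contributions

We determine the answer in the two standard models of label noise. Write $\gamma=1-2\alpha$.

| Verifier | SFT demonstrations | RL reference rollouts |
|---|---|---|
| Perfect (Rajaraman et al., 2026a) | $\widetilde O(d)$ | $\widetilde O(dC_{\mathsf{seq}})$ |
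| Uniform noise | $\Theta\big(\min\big\{\frac{\alpha d}{\varepsilon},\frac{\alpha d^2\log T}{\gamma^2n\varepsilon^2}\big\}\big)$ | $C_{\mathsf{seq}}$ times the SFT cost |
| Bounded noise | $\Theta\big(\frac{\alpha d}{\varepsilon}\big)$ | $C_{\mathsf{seq}}$ times the SFT cost |

*Table 1. Worst-case costs. The last two SFT entries omit an additive $d\,\mathrm{polylog}(1/\varepsilon)$ term. Corollary 5 and Theorem 6 give the parameter ranges.*

**Section 3: Supervised fine-tuning (SFT).** Our main result is a lower bound for all learners, with unlimited computation and adaptivity. It has three consequences.

- With AutoTune's prompt budget, $\widetilde O(d)$ demonstrations suffice only if $\alpha=\widetilde O(\varepsilon)$. This holds already for CoTs of polylogarithmic length.
- Under uniform noise, recovering the exponential saving takes about $\alpha d\log T/(\gamma\varepsilon)^2$ prompts. Noise thus brings back a dependence on $T$ that Hanneke et al. (2026) and Li (2026) had removed from CoT learning.
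- No black-box reduction to a CoT learner, such as boosting, uses $o(\alpha d/\varepsilon)$ demonstrations, even under uniform noise.

We then give algorithms that meet the lower bound. The one for uniform noise escapes the black-box barrier by comparing the intermediate tokens of different models.

**Section 4: Reinforcement learning.** Both results extend to learning from a reference model. Under bounded noise, $\Omega(\alpha dC_{\mathsf{seq}}/\varepsilon)$ rollouts are necessary, so coverage is no longer only a burn-in cost.

### 1.2 Organization

Section 2 defines the model. Sections 3 and 4 state the results and explain the main ideas, and Section 5 discusses their limits. Appendix A covers related work. Appendices B and C contain the proofs.

## 2 Preliminaries

**Basic notation.** Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$.

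**Language models.** We use the framework of Joshi et al. (2025), with deterministic models and unique correct answers. Let $\Sigma$ be a finite alphabet, $\mathcal X\subseteq\Sigma^*$ a set of prompts, and $\rho$ a distribution on $\mathcal X$. Running a model $\pi:\Sigma^*\to\Sigma$ for $T$ steps from a prompt $x$ gives a CoT $\pi_{1:T}(x)$. Its last token $\pi_T(x)$ is the answer.

An unknown teacher $\pi^\star$ belongs to a known class $\Pi$, and $y^\star(x)=\pi_T^\star(x)$ is the correct answer. The error of a possibly randomized predictor $\hat f$ is $\Pr_{x\sim\rho}(\hat f(x)\ne y^\star(x))$.

Throughout, $d\ge1$ bounds the graph dimension of $\Pi$, that is, the VC dimension of the maps $(u,y)\mapsto\mathbb I(\pi(u)=y)$. For binary tokens this is the VC dimension of $\Pi$. In general it is within a factor $O(\log|\Sigma|)$ of the Natarajan dimension.

**Noisy verification.** The learner receives $n$ i.i.d. *examples* $(x,V)$. Here $x\sim\rho$, and $V:\Sigma\to\{0,1\}$ is the verifier supplied with that prompt, such as an answer key or a test suite. The learner may evaluate $V$ on every answer for free.

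**Definition (Noise models).** Let $\alpha\in[0,1/2)$ be known.

- The noise is *$\alpha$-bounded* if $\Pr\big(V(y)\ne\mathbb I(y=y^\star(x))\mid x\big)\le\alpha$ for all $x,y$.
- It is *$\alpha$-uniform* if, in addition, $\Pr(V(y^\star(x))=0\mid x)$ does not depend on $x$.

These are the analogues of Massart noise and of random classification noise (Angluin and Laird, 1988). Verifiers are available only on sampled prompts, which is the only place AutoTune uses them. Asking the same verifier twice gives the same verdict. If the noise were redrawn at every call, a majority vote would remove it.

**Learning settings.** In *SFT*, the learner may adaptively request the demonstration $\pi^\star_{1:T}(x)$ at any $x\in\mathcal X$.

In *RL*, it may instead draw $\mathbf y\sim\pi_{\mathsf{ref}}(\cdot\mid x)$ at any $x$ and see the probability of $\mathbf y$. The reference model satisfies $\pi_{\mathsf{ref}}(\pi^\star_{1:T}(x)\mid x)\ge1/C_{\mathsf{seq}}$ for all $x$.

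We count demonstrations or reference rollouts, and all other computation is free. The returned predictor may be improper, but it has no oracle access.

## 3 SFT: Teacher Supervision with a Noisy Verifier

### 3.1 Prior Work: Learning without a Verifier

The best guarantee that ignores the verifier is the following.

**Proposition 1** (Li, 2026, Theorem 1.1; Altabaa et al., 2026, Theorem 1). *There is a learner with the following property. For any prompt distribution $\nu$, given demonstrations on $O((d+\log(1/\delta))/\eta)$ i.i.d. prompts, it returns $h:\mathcal X\to\Sigma^T$ such that $\nu(h\ne\pi^\star_{1:T})\le\eta$ with probability at least $1-\delta$.*

So $O(d/\varepsilon)$ demonstrations always suffice, and $\widetilde O(d)$ suffice when $\alpha=0$.

### 3.2 Main Result: A Lower Bound for Every Curriculum

Define

$$
\mathsf Q=\begin{cases}\dfrac{\alpha d}{\varepsilon}&\text{for bounded noise},\\[2ex]
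\dfrac{\alpha d}{\varepsilon}\min\Big\{1,\dfrac{d\log T}{\gamma^2n\varepsilon}\Big\}&\text{for uniform noise}.\end{cases}
$$

**Theorem 2 (Lower bound).** *Let $d\ge1$, $\varepsilon\in(0,1/40]$, $\alpha\in[0,1/2)$, $n\ge d/\varepsilon$, and*

$$T\ge C\big((n\varepsilon/d)^6+\log^3(1/\varepsilon)\big).\tag{1}$$

*For each noise model there are a class $\Pi$ over binary tokens, of VC dimension at most $d$, and a known distribution $\rho$ with the following property. Suppose a learner with $n$ examples has error at most $\varepsilon$ with probability at least $3/4$, for every teacher and every admissible noise law. Then on some instance it requests at least $c(d+\mathsf Q)$ demonstrations in expectation.*

Appendix B.1 gives the proof. For uniform noise, the hard verifier is an answer key that is wrong with probability exactly $\alpha$.

**Remark (The condition on $T$).** Some condition like (1) is needed. For binary tokens, the class of answer functions has VC dimension $O(dT)$ (Joshi et al., 2025). Hence $\widetilde O(dT/(\gamma^2\varepsilon))$ examples suffice with no demonstrations at all. For AutoTune's budget $n=(d/\varepsilon)\,\mathrm{polylog}(T/\varepsilon)$, condition (1) holds with $T=\mathrm{polylog}(1/\varepsilon)$. Theorem 2 then gives $\widetilde\Omega(\alpha d/\varepsilon)$ in both noise models.

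**Proof sketch.** Take $d=1$. The teacher outputs only zeros outside a secret region of mass $\mu$. Inside the region it writes out a lookup table, and it answers $1$ on a fraction $p\asymp\varepsilon/\mu$ of the prompts. The table is too large to learn from verdicts, but one demonstration inside the region reveals all of it. A perfect verifier points to the region at once.

Under uniform noise, the region only raises the frequency of the key $1$ from $\alpha$ to $\alpha+\gamma p$. This provides about $n\mu\gamma^2p^2/\alpha$ nats of evidence. A CoT can test about $T$ overlapping candidate regions, so the true region stays hidden until the evidence reaches order $\log T$. Until then, finding it takes about $1/\mu$ queries. Solving for $\mu$ gives the bound.

Under bounded noise, whenever $p\le\alpha$, a verifier that is slightly *more* accurate inside the region cancels the evidence completely.

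**Corollary 3 (Black-box curricula).** *Fix $d$, $\alpha$ and $\varepsilon\le1/40$. Suppose that $n$ examples and $q$ demonstrations suffice under $\alpha$-uniform noise for every $T$ and every class of dimension at most $d$. Then $q\ge c\alpha d/\varepsilon$, however large $n$ is.*

*Proof.* Increase $n$ to at least $d/\varepsilon$ and let $T\to\infty$ in Theorem 2. ∎

This covers every reduction whose budgets depend on $\Pi$ and $T$ only through the sample complexity of a base CoT learner. Such a reduction can be instantiated with Proposition 1, whose bound does not involve $T$.

### 3.3 Matching Upper Bounds

**Theorem 4 (Upper bound).** *Let $\varepsilon,\delta\in(0,1/2)$ and $\bar d=d+\log(1/\delta)$. There is $n_0=(\bar d/\varepsilon)\,\mathrm{polylog}(1/\varepsilon)$ such that error $\varepsilon$ is achievable with probability $1-\delta$ in each of the following cases.*

*(a) Under $\alpha$-bounded noise, with $n_0$ examples and $O(\alpha\bar d/\varepsilon)+\bar d\,\mathrm{polylog}(1/\varepsilon)$ demonstrations.*

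*(b) Under $\alpha$-uniform noise, for any $\sigma\ge1$, with*

$$n_0+O\Big(\frac{\sigma}{\gamma^2\varepsilon}\Big(d\log\frac{2T\sigma}{\gamma\varepsilon}+\log\frac1\delta\Big)\Big)$$

*examples and $O\big(\alpha\bar d/(\sigma\varepsilon)\big)+\bar d\,\mathrm{polylog}(1/\varepsilon)$ demonstrations.*

Appendix B.2 gives the proof.

**Corollary 5 (Tightness).** *Assume the conditions of Theorem 2, $\delta=1/4$ and $n\ge2n_0$. For uniform noise, assume also $T\ge1/\varepsilon$. The optimal number $q^\star$ of demonstrations, in the worst case over classes of dimension at most $d$, satisfies*

$$c(d+\mathsf Q)\le q^\star\le C\mathsf Q+d\,\mathrm{polylog}(1/\varepsilon).$$

*Proof.* Only the upper bound for uniform noise needs an argument. Put $\sigma=c\gamma^2n\varepsilon/(d\log T)$ with $c$ small. If $\sigma<1$, use Theorem 4(a). Otherwise use (b), whose logarithm is $O(\log T)$ because $\sigma/\gamma\le n\varepsilon/d\le T$. ∎

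**Algorithm idea.** We build a decision list of predictors that may abstain. A *$\theta$-layer* for a distribution $\nu$ is a predictor $g:\mathcal X\to\Sigma$ together with a set $A\subseteq\mathcal X$ such that

$$\nu(A^c)\le1/4,\qquad\nu(A\cap\{g\ne y^\star\})\le\theta.$$

Each layer is trained on the prompts left over by earlier layers, so $O(\log(1/\varepsilon))$ layers suffice.

We construct layers in two ways, using two subroutines. $\mathtt{Candidates}(\nu,\eta)$ returns a set $\mathcal H$ of CoT predictors, one of which has CoT error at most $\eta$. $\mathtt{Base}(\nu,\eta)$ returns an answer predictor with error at most $\eta$. In SFT, both just run the learner of Proposition 1, and $|\mathcal H|=1$. We use $\nu$ both for a law of examples and for its marginal on prompts.

> **Algorithm 1: $\mathtt{Audit}(\nu,\theta)$**, for bounded noise.
>
> Set $k=\lceil\log_2(1/\theta)\rceil$, $\eta=\frac1{16(k+1)}$ and $\beta_t=\min\{1,\max\{2^{-t},4\alpha,\theta\}\}$. Set $\eta_t=\eta$ for $t<k$, and $\eta_k=\min\{\eta,\theta/(6\beta_k)\}$.
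>
> 1. Let $g=\mathtt{Base}(\nu,\eta)$ and $A_0=\mathcal X$.
> 2. For $t=0,\dots,k$:
>    - Filter fresh examples. Always keep $(x,V)$ if $x\in A_t$ and $V(g(x))=0$. Otherwise keep it with probability $\beta_t$. Call the resulting law $\nu_t$.
>    - Let $g_t=\mathtt{Base}(\nu_t,\eta_t)$ and $A_{t+1}=A_t\cap\{g_t=g\}$.
> 3. Return $(g,A_{k+1})$.

$\mathtt{Audit}$ pays the teacher to examine false alarms, which is the source of the cost $\alpha d/\varepsilon$.

The second construction avoids this. If $h$ usually reproduces the teacher's whole CoT, then its mistakes lie in the small set $\{h\ne\pi^\star_{1:T}\}$. That set belongs to a family of complexity about $d\log T$, even when the mistakes themselves have complexity $dT$. The learner can therefore search for the set using verdicts alone.

> **Algorithm 2: $\mathtt{Screen}(\nu,\theta,\sigma)$**, for uniform noise.
>
> 1. Let $\eta=\min\{1/64,\sigma\theta/\alpha\}$ and $\mathcal H=\mathtt{Candidates}(\nu,\eta)$.
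> 2. Draw $N$ fresh examples, with $N$ as in Appendix C.2.
> 3. For $h\in\mathcal H$ and $\pi\in\Pi$, let $A_{h,\pi}=\{x:h(x)=\pi_{1:T}(x)\}$. Call $(h,\pi)$ *feasible* if at most $2\eta N$ examples fall outside this set.
> 4. Choose a feasible pair that minimizes the fraction of examples in $A_{h,\pi}$ whose verifier rejects the last token $h_T(x)$.
> 5. Return $(h_T,A_{h,\pi})$.

Two feasible sets differ on only $O(\eta N)$ examples. Up to logarithms, their rejection rates can therefore be compared with precision $\sqrt{\alpha\eta d/N}$. With $q$ demonstrations we have $\eta\approx d/q$, so the precision depends on the product $qN$.

## 4 RL: Verifier Noise Couples Coverage to Accuracy

**Theorem 6.** *Let $C_{\mathsf{seq}}\ge1$.*

*(a) Under the conditions of Theorem 2, every RL learner with the same guarantee draws at least $cC_{\mathsf{seq}}(d+\mathsf Q)$ reference rollouts in expectation on some instance.*

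*(b) If $\alpha\le1/4$, Theorem 4 holds in RL with each demonstration replaced by $\lceil C_{\mathsf{seq}}\rceil$ reference rollouts, with $T$ replaced by $TC_{\mathsf{seq}}$, and with*

$$n_0=\frac{d\log(2TC_{\mathsf{seq}})+\log(1/\delta)}{\varepsilon}\,\mathrm{polylog}(1/\varepsilon).$$

Appendices B.1 and B.2 prove the two parts. They match as in Corollary 5, provided that $T\ge C_{\mathsf{seq}}$ in the uniform case.

The lower bound charges nothing for rollouts of the learner's own models, so self-play cannot avoid it. The upper bound needs one more idea, because the learner cannot tell which rollouts are the teacher's. It trains one candidate for each assignment that $\Pi$ can realize and lets the verifiers choose among the candidates.

## 5 Discussion

A noisy verifier can serve a curriculum in two ways. Using it to flag individual prompts saves a factor of $\alpha$ over learning without it. Pooling its verdicts over regions defined by the model's reasoning can save more, but only with additional prompts and only when the noise is uniform. Theorem 2 shows that no other method does better in the worst case.

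**Limitations and open directions.**

*Computation.* In SFT, $\mathtt{Audit}$ is oracle-efficient when run with the learner of Altabaa et al. (2026). We make no such claim for $\mathtt{Screen}$ or for the RL algorithms. In particular, Theorem 6(b) bounds reference rollouts and not total computation.

*Parameter ranges.* We have not optimized the additive polylogarithmic term or the exponents in (1). The exact cost as $n\varepsilon/d$ approaches $T$ remains open.

*Stochastic models.* Our upper bounds assume a deterministic teacher.

# Appendices

## A Related Work

**CoT learning and curricula.** The closest work is Rajaraman et al. (2026a), whose two settings we adopt. Their sequel (2026b) studies curricula built from shorter instances. Joshi et al. (2026) also use correct outcome labels and boosting to select demonstrations. Hanneke et al. (2026), Li (2026) and Altabaa et al. (2026) give length-independent bounds for learning from i.i.d. demonstrations. Li also shows that a consistent learner can lose a factor $\log T$. The factor $\log T$ in Theorem 2 applies to every learner.

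**Imperfect verifiers.** Rad et al. (2026) and Moya et al. (2026) analyze training dynamics under verifier errors. The latter also show that the training record alone cannot in general reveal accepted errors. Egashira et al. (2026) and Zhu and Kang (2026) study such errors experimentally. Our subject is the optimal amount of additional supervision that these errors make necessary.

**Interactive learning with noise.** Kalai and Servedio (2005) identify the noise rate as a barrier for black-box boosting. Balcan and Hanneke (2012) show that under noise, class-conditional queries improve on label queries by roughly a factor of the noise rate, which parallels our bound for bounded noise. Zhang and Chaudhuri (2015) learn a "difference classifier" that predicts where a weak and a strong labeler disagree. $\mathtt{Screen}$ has a similar role. They assume a suitable class of such classifiers, whereas here one arises from the CoTs.

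**Sources of techniques.** Hiding information in a small region is standard in active learning (Dasgupta, 2005). Joshi et al. (2025) showed that a class of small dimension can encode many answers in a long CoT. Lemma 7 combines soft covering (Wyner, 1975) with the second-moment method for planted sets (Addario-Berry et al., 2010). The algorithms use filtering (Schapire, 1990) and abstention on disagreement (Rivest and Sloan, 1988). Running a learner on every realizable labeling follows Hopkins et al. (2022).

## B Proofs for Main Results

### B.1 Lower Bounds: Proof of Theorems 2 and 6(a)

**Parameters.** Let $s=n\varepsilon/d\ge1$. For $\alpha>0$, let $K$ be the smallest even integer that is at least

$$
\frac1\alpha\quad\text{(bounded noise)},\qquad
\frac1\alpha\max\Big\{1,\frac{720\gamma^2s}{\log T}\Big\}\quad\text{(uniform noise)}.
$$

Then $\mathsf Q\lesssim d/(K\varepsilon)$. Call the parameters *degenerate* if $\alpha=0$ or $10K\varepsilon>1/2$. In that case $\mathsf Q\lesssim d$, and we reset $K=2$. In all cases put

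$$
p=\frac1K,\quad\mu=10K\varepsilon\le\frac12,\quad M=\Big\lceil\frac{T^{1/3}}\mu\Big\rceil,\quad S=\mu M,\quad L=\Big\lceil\frac T{4\mu}\Big\rceil,\quad\omega=\frac{20s}S.
$$

We have $T^{1/3}\le S\le2T^{1/3}$. For a large enough constant in (1),

$$\omega\le0.004,\qquad2.2\,S\omega^2\le0.01.\tag{2}$$

Let $q_0=\lfloor1/(200\mu)\rfloor$ in the nondegenerate case and $q_0=0$ otherwise.

**Regions.** The elements of $[M]$ are called *rows*. In the nondegenerate case, let $\Delta=\gamma p$ for uniform noise and $\Delta=0$ for bounded noise.

Define two laws for the data in a row. Under both, the data is a list of $\mathrm{Poisson}(K\omega)$ pairs (column, key). All entries are independent, and columns are uniform on $[K]$. Keys are $\mathrm{Bernoulli}(\alpha)$ under $P_0$ and $\mathrm{Bernoulli}(\alpha+\Delta)$ under $P_1$.

**Lemma 7.** *There are regions $G_1,\dots,G_L\subseteq[M]$ such that:*

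1. *Every region has between $0.9S$ and $1.1S$ rows.*
2. *Every row lies in at most $T/2$ regions.*
3. *In the nondegenerate case, draw $i$ uniformly from $[L]$. Give the rows independent data, with law $P_1$ in $G_i$ and $P_0$ elsewhere. Then any rule that uses the data to select at most $q_0$ rows meets $G_i$ with probability at most $0.05$.*

**The class.** Prompts are triples $(b,z,v)\in[d]\times[M]\times[K]$, encoded as binary strings of equal length. We call $b$ the *topic*, $z$ the row and $v$ the column. Let $\rho$ be uniform, so each prompt has mass $10\varepsilon/(dS)$.

A model specifies, for each topic $b$, an index $i_b\in[L]$ and a table $\tau_b:G_{i_b}\to[K]$. If $z\notin G_{i_b}$, its CoT on $(b,z,v)$ is $0^T$. Otherwise, let $i_b$ be the $r$-th smallest index of a region containing $z$. The CoT is then

$$0^r\;1\;\mathrm{code}(\tau_b)\;0\cdots0\;\mathbb I(\tau_b(z)=v),$$

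where the code lists the table using $\lceil\log_2K\rceil$ bits per row. By (1), the code has length $O(T^{2/3})$. Since $r\le T/2$, the CoT fits in $T$ tokens.

As a next-token function, the model outputs $1$ on $(x,u)$ exactly when $u1$ is a prefix of its CoT on $x$. It outputs $0$ on all other strings.

To bound the dimension, fix a context $(x,u)$ in topic $b$ and consider the set of pairs $(i_b,\tau_b)$ that output $1$ there. The position of the first $1$ in $u1$ determines $i_b$. So the set is either empty or consists of all pairs with a given index and a given prefix of the code, possibly the whole code. Any two such sets are nested or disjoint. Hence no two contexts in one topic are shattered, and the VC dimension is at most $d$.

**The verifier.** Each example carries a key $a\in\{0,1\}$, and $V(y)=\mathbb I(y=a)$. The key is wrong with probability $\alpha$, with one exception. In the nondegenerate bounded case, on prompts with $z\in G_{i_b}$ and answer $0$, it is wrong with probability

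$$\alpha'=\frac{\alpha-p(1-\alpha)}{1-p}.$$

Since $p\le\alpha<1/2$, we have $0\le\alpha'\le\alpha$. In both nondegenerate cases, a random prompt in a row of the region has key $1$ with probability $\alpha+\Delta$.

**The experiment.** Draw each $i_b$ uniformly and then each $\tau_b$ uniformly, independently across topics. Draw $\mathrm{Poisson}(2n)$ examples, shuffle them, and run the learner on the first $n$. If there are fewer than $n$, make no queries and output the zero predictor. This has probability at most $e^{-n/4}\le e^{-10}$.

Each prompt is sampled $\mathrm{Poisson}(\omega)$ times. Given the indices, the data in different rows are independent. In the nondegenerate case, rows outside the region have law $P_0$, and the other rows are close to $P_1$.

**Lemma 8.** *In the nondegenerate case, given $i_b$, the data in a row of $G_{i_b}$ is within total variation distance $2\omega^2$ of $P_1$.*

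Suppose that on every instance the learner makes at most $0.04\,d(q_0+1)$ queries in expectation. We show that it fails with probability greater than $1/4$. This proves Theorem 2, because $d(q_0+1)\gtrsim d+\mathsf Q$.

**Few topics are exposed.** Call topic $b$ *exposed* if the learner queries the teacher at some $(b,z,v)$ with $z\in G_{i_b}$.

Consider a modified run in which every query in topic $b$ is answered by $0^T$. Let $Q_b$ be the set of rows of its first $q_0$ queries in that topic. Condition on the other topics, the randomness of the shuffle and the learner's coins, which are independent of topic $b$. Then $Q_b$ is a function of the data in topic $b$. Lemmas 7 and 8 and (2) give

$$\Pr(Q_b\cap G_{i_b}\ne\emptyset)\le0.05+1.1S\cdot2\omega^2\le0.06.$$

In the degenerate case this holds because $Q_b$ is empty.

The real and modified runs agree until the first exposing query has been chosen. So if $b$ is exposed, then either $Q_b$ meets $G_{i_b}$ or the real run makes more than $q_0$ queries in topic $b$. The expected number of topics of the second kind is at most $0.04d$. Thus at most $0.1d$ topics are exposed in expectation.

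**Unexposed topics cause errors.** Pair up the $K$ columns, and write $\bar v$ for the partner of $v$. Let $\mathcal O_{b,z}$ be the event that

- $z\in G_{i_b}$ and topic $b$ is not exposed, and
- neither $(b,z,\tau_b(z))$ nor $(b,z,\overline{\tau_b(z)})$ is sampled.

By Lemma 7(1) and (2),

$$\sum_{b,z}\Pr(\mathcal O_{b,z})\ge0.9d\cdot0.9S-1.1dS\cdot2\omega\ge0.8\,dS.$$

Say that $(b,z)$ *fails* if $z\in G_{i_b}$ and the error probabilities of $\hat f$ on the prompts of that row sum to at least $1$.

Consider replacing $\tau_b(z)$ by its partner. On $\mathcal O_{b,z}$, this changes neither the prior probability of the teacher, nor the likelihood of the data, nor any demonstration received. It is therefore a measure-preserving involution of $\mathcal O_{b,z}$ that fixes $\hat f$. It flips the correct answer at both paired prompts, so the errors at these prompts under the two teachers sum to $2$. The row thus fails under at least one of the two teachers, and

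$$\Pr((b,z)\text{ fails})\ge\tfrac12\Pr(\mathcal O_{b,z}).$$

Let $\ell$ be the number of failing pairs divided by $dS$. Then $\ell\le1.1$ and $\mathbb E\ell\ge0.4$, so $\Pr(\ell>0.1)\ge0.3$. The error of $\hat f$ is at least $10\varepsilon\ell$. Hence, on $n$ i.i.d. examples, the learner has error above $\varepsilon$ with probability at least $0.3-e^{-10}>1/4$. This proves Theorem 2. ∎

**Proof of Theorem 6(a).** Use the same instance. Let $\pi_{\mathsf{ref}}(\cdot\mid x)$ output the teacher's CoT with probability $1/C_{\mathsf{seq}}$, and $1^T$ otherwise. No model in the class outputs $1^T$. A rollout and its reported probability can therefore be simulated by tossing a coin and querying the teacher only on success. An RL learner that draws $R$ rollouts in expectation becomes an SFT learner that makes $R/C_{\mathsf{seq}}$ queries in expectation. Apply Theorem 2. ∎

### B.2 Upper Bounds: Proof of Theorems 4 and 6(b)

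We treat both settings together. One *unit* is one demonstration in SFT, or $\lceil C_{\mathsf{seq}}\rceil$ rollouts in RL. In SFT set $C_{\mathsf{seq}}=1$, and in RL assume $\alpha\le1/4$. Define

$$
\bar d(\delta)=d+\log\frac1\delta,\qquad D(\theta,\sigma,\delta)=d\log\frac{2TC_{\mathsf{seq}}\sigma}{\gamma\theta}+\log\frac1\delta.
$$

Let $B(\delta)=\bar d(\delta)$ in SFT, and $B(\delta)=d\log(2TC_{\mathsf{seq}})+\log(1/\delta)$ in RL. In the next two lemmas, $\theta\in(0,1/4]$.

**Lemma 9.** *Under $\alpha$-bounded noise, $\mathtt{Audit}$ returns a $\theta$-layer with probability $1-\delta$. It uses $O\big(\bar d(\delta)(\alpha/\theta+\log^3(1/\theta))\big)$ units and $(B(\delta)/\theta)\,\mathrm{polylog}(1/\theta)$ examples.*

**Lemma 10.** *Under $\alpha$-uniform noise and for $\sigma\ge1$, $\mathtt{Screen}$ returns a $\theta$-layer with probability $1-\delta$. It uses $O\big(\bar d(\delta)(\alpha/(\sigma\theta)+1)\big)$ units and $O\big(\sigma D(\theta,\sigma,\delta)/(\gamma^2\theta)\big)$ examples.*

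**The decision list.** Let $J=\lceil\log_2(2/\varepsilon)\rceil$ and $R_0=\mathcal X$. For $j=0,\dots,J-1$, set

$$
\theta_j=\frac{2^j\varepsilon}{8(j+1)^2}\in\Big[\frac\varepsilon{18},\frac14\Big],\qquad\delta_j=\frac\delta{2(j+1)^2},\qquad\sigma_j=\frac\sigma{(j+1)^5}.
$$

Define $\nu^j$ by drawing $2^j$ fresh examples and keeping the first whose prompt lies in $R_j$. If there is none, keep the first example. This rule looks only at prompts, so it preserves the noise model.

Compute a $\theta_j$-layer $(g^j,A^j)$ for $\nu^j$ with failure probability $\delta_j$. Use $\mathtt{Screen}$ with parameter $\sigma_j$ if the noise is uniform and $\sigma_j\ge1$. Otherwise use $\mathtt{Audit}$. Put $R_{j+1}=R_j\setminus A^j$.

The final predictor outputs $g^j(x)$ for the first $j$ with $x\in A^j$, and an arbitrary token if there is no such $j$.

**Bound on the error.** All layers succeed with probability at least $1-\sum_j\delta_j\ge1-\delta$. Suppose inductively that $\rho(R_j)\le2^{-j}$. For $E\subseteq R_j$,

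$$
\nu^j(E)=\rho(E)\sum_{i=0}^{2^j-1}(1-\rho(R_j))^i\ge\rho(E)\sum_{i=0}^{2^j-1}(1-i2^{-j})\ge2^{j-1}\rho(E).
$$

Taking $E=R_{j+1}$ gives $\rho(R_{j+1})\le2^{-j-1}$, which continues the induction. Taking $E=R_j\cap A^j\cap\{g^j\ne y^\star\}$ shows that the total error is at most

$$2^{-J}+\sum_j2^{1-j}\theta_j\le\frac\varepsilon2+\sum_{j\ge0}\frac\varepsilon{4(j+1)^2}\le\varepsilon.$$

**Bound on the units.** Take $\sigma=1$ for bounded noise, so that $\sigma_j\le1$ whenever $\mathtt{Audit}$ is used. Since $\bar d(\delta_j)\lesssim(j+1)\bar d(\delta)$, the terms involving $\alpha$ sum to at most a constant times

$$
\sum_j\frac{\alpha\bar d(\delta_j)}{\sigma_j\theta_j}\lesssim\frac{\alpha\bar d(\delta)}{\sigma\varepsilon}\sum_{j\ge0}\frac{(j+1)^8}{2^j}\lesssim\frac{\alpha\bar d(\delta)}{\sigma\varepsilon}.
$$

The remaining terms total $\bar d(\delta)\,\mathrm{polylog}(1/\varepsilon)$.

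**Bound on the examples.** One draw from $\nu^j$ costs $2^j$ examples, and $2^j/\theta_j=8(j+1)^2/\varepsilon$. The calls to $\mathtt{Audit}$ therefore use at most $n_0$ examples.

Since $D(\theta_j,\sigma_j,\delta_j)\lesssim(j+1)D(\varepsilon,\sigma,\delta)$, a call to $\mathtt{Screen}$ at level $j$ uses

$$O\Big(\frac{\sigma D(\varepsilon,\sigma,\delta)}{\gamma^2\varepsilon\,(j+1)^2}\Big)$$

examples. Summing over $j$ completes the proof. ∎

## C Proofs for Supporting Lemmas

### C.1 Proofs for Lemmas from Theorem 2

**Proof of Lemma 7.** Put each row in each region independently with probability $\mu$. Note that $L,M\le T/\varepsilon$ and $\mu L\le T/3$. By Chernoff bounds, property 1 or 2 fails with probability at most $2Le^{-S/300}+Me^{-T/36}$, which is below $1/4$ by (1). It remains to show that property 3 holds with probability at least $1/2$.

*Likelihood ratios.* The ratio $\lambda=dP_1/dP_0$ is a product of factors $1+\zeta$, one for each example in the row. Here $\zeta=\Delta/\alpha$ for key $1$, and $\zeta=-\Delta/(1-\alpha)$ for key $0$. Under $P_0$, $\zeta$ has mean zero, and $|\zeta|\le1$ because $\Delta\le p\le\alpha$.

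Put $\chi=K\omega\,\mathbb E_0\zeta^2$ and $\kappa=S\chi$. The choice of $K$ gives

$$\kappa=\frac{20sK\Delta^2}{\alpha(1-\alpha)}\le\frac{\log T}{18}.$$

In particular $\chi\le1/2$. For integers $j\ge1$, the binomial expansion gives $\mathbb E_0(1+\zeta)^j\le1+2^j\mathbb E_0\zeta^2$. The number of factors is Poisson, so

$$\mathbb E_0\lambda^2=e^\chi,\qquad\mathbb E_0\lambda^j\le\exp(2^j\chi).$$

If $\chi>0$, choose $j$ with $1/2<2^j\chi\le1$. Then

$$\mathbb E_0[\lambda\,\mathbb I(\lambda>4)]\le4^{1-j}e\le16e\chi^2.\tag{3}$$

If $\chi=0$, then $\lambda=1$ and the left side of (3) is zero.

*A bound for all rules.* Now let $\mathbb E_0$ give every row the law $P_0$, and let $\lambda_z$ be the ratio for row $z$. Define

$$F_z=\frac1L\sum_{i=1}^L\mathbb I(z\in G_i)\prod_{z'\in G_i}\lambda_{z'}.$$

By a union bound and a change of measure, a rule that selects the set $Q$ succeeds with probability at most $\mathbb E_0\sum_{z\in Q}F_z$.

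For fixed data, the mean of $F_z$ over the random regions is

$$\bar F_z=\mu\lambda_z\prod_{z'\ne z}(1-\mu+\mu\lambda_{z'}).$$

Let $\Psi=\prod_z(1-\mu+\mu\lambda_z)$, so that $\mathbb E_0\Psi=1$. If $\lambda_z\le4$, then $\bar F_z\le4\mu\Psi/(1-\mu)\le8\mu\Psi$. Every rule therefore succeeds with probability at most

$$8\mu q_0+S\,\mathbb E_0[\lambda\,\mathbb I(\lambda>4)]+\sum_{z=1}^M\mathbb E_0|F_z-\bar F_z|.\tag{4}$$

This bound does not involve the rule, so it also covers rules that depend on the regions.

The first term of (4) is at most $0.04$. By (3), the second is at most $16e\kappa^2/S\le T^{-1/3}\log^2T$.

For the third term, given the data, $F_z$ is an average of $L$ i.i.d. terms. The second moment of one term, over both regions and data, is

$$\mu e^\chi\big(1+\mu(e^\chi-1)\big)^{M-1}\le\mu e^{\chi+2S\chi}\le\mu e^{3\kappa}\le\mu T^{1/6}.$$

By Cauchy–Schwarz, the mean of the third term over the regions is at most

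$$M\sqrt{\mu T^{1/6}/L}=S\sqrt{T^{1/6}/(\mu L)}\le4T^{-1/12}.$$

By Markov's inequality, that term is at most $8T^{-1/12}$ with probability at least $1/2$. For a large enough constant in (1), the sum (4) is then at most $0.05$. ∎

**Proof of Lemma 8.** We can generate $P_1$ by drawing the columns, drawing independent $\mathrm{Bernoulli}(p)$ answers, and then applying the noise used inside the region. It therefore suffices to compare the laws of the answer vectors given the columns.

Suppose the row has $r$ examples, of which $r_1$ share their column with no other example. Under both laws:

- the zero vector has probability at least $1-r/K$;
- each of the $r_1$ corresponding unit vectors has probability at least $\frac1K\big(1-\frac{r-1}K\big)$.

The total variation distance is thus at most

$$\frac{r-r_1}K+\frac{r(r-1)}{K^2}.$$

Finally, $\mathbb E[r-r_1\mid r]\le r(r-1)/K$ and $\mathbb E[r(r-1)]=K^2\omega^2$. ∎

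### C.2 Proofs for Lemmas from Theorems 4 and 6(b)

We use Bernstein's inequality and three standard facts.

**(F1)** Suppose independent trials each succeed with probability at least $\beta$. Then $\lceil4m/\beta\rceil$ trials give at least $m$ successes, except with probability $e^{-m}$. This is a Chernoff bound.

**(F2)** For $N$ fixed pairs $(x_i,\mathbf y_i)$, the vector $(\mathbb I(\pi_{1:T}(x_i)=\mathbf y_i))_i$ takes at most $(e\max\{1,NT/d\})^d$ values as $\pi$ ranges over $\Pi$. Indeed, it is determined by the $NT$ indicators $\mathbb I(\pi(x_i,\mathbf y_{i,<t})=y_{i,t})$, and Sauer's lemma applies. This argument is due to Joshi et al. (2025).

**(F3)** Suppose a family of sets has at most $\Gamma$ patterns on any $2N$ points. Let $\hat\nu$ be the empirical measure of $N$ draws from $\nu$. With probability $1-\delta$, every set $E$ in the family satisfies $\nu(E)\le2\hat\nu(E)+C\log(2\Gamma/\delta)/N$ (Boucheron et al., 2005, Theorem 5.1).

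**Lemma 11 (Subroutines).** *Both subroutines can be implemented with failure probability $\delta$ using $O(\bar d(\delta)/\eta)$ units. Moreover:*

1. *$\mathtt{Candidates}$ uses $O(\bar d(\delta)/\eta)$ examples, and $\log|\mathcal H|\lesssim d\log(2TC_{\mathsf{seq}}/\eta)+\log(1/\delta)$.*
2. *$\mathtt{Base}$ uses $O(B(\delta)\log(2/\eta)/\eta)$ examples. In RL it requires $\frac14$-bounded noise.*

*Proof.* In SFT this is Proposition 1, so consider RL.

For part 1, let $m\ge\log(2/\delta)$ be the sample size in Proposition 1 for error $\eta/2$ and failure probability $\delta/2$. Draw $8m$ prompts and $\lceil C_{\mathsf{seq}}\rceil$ rollouts for each.

For each $\pi\in\Pi$, list the pairs $(x_i,\pi_{1:T}(x_i))$ whose CoT occurs among the rollouts for $x_i$. Run the learner of Proposition 1 on the first $m$ pairs of each list, using one shared random seed. For shorter lists, output a fixed predictor. Let $\mathcal H$ be the set of outputs. Its size is bounded as claimed by (F2), applied to the rollouts, and the inequality $d\log(\bar d/d)\le\bar d$.

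For $\pi^\star$, each prompt is retained with probability at least $1-1/e\ge1/2$. By (F1), its list is long enough with probability $1-\delta/2$. The retained prompts are i.i.d. from a law $\nu'\ge\nu/2$. So, except with a further probability $\delta/2$, the corresponding predictor has CoT error at most $\eta$ under $\nu$.

For part 2, run $\mathtt{Candidates}(\nu,\eta/8)$ with failure probability $\delta/2$. Draw $C\log(4|\mathcal H|/\delta)/\eta$ fresh examples, and select the candidate whose answers are rejected least often.

Let $e_h$ be the answer error of $h$, and put $Z_h=V(y^\star(x))-V(h_T(x))$. Under $\frac14$-bounded noise, $e_h/2\le\mathbb EZ_h\le e_h$ and $\mathbb EZ_h^2\le e_h$. By Bernstein's inequality, with probability $1-\delta/2$ every empirical mean is within $e_h/4+\eta/32$ of $\mathbb EZ_h$. The selected $h$ minimizes this empirical mean, so

$$\frac{e_h}4-\frac\eta{32}\le\frac54\cdot\frac\eta8+\frac\eta{32}.$$

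Hence $e_h\le\eta$. ∎

**Proof of Lemma 9.** The filter in round $t$ keeps every example with probability at least $\beta_t$. If $\beta_t=1$, the noise is unchanged. Otherwise, conditioning on being kept raises each error probability to at most $\alpha/\beta_t\le1/4$. So Lemma 11 applies to $\nu_t$. We collect the filtered examples using (F1).

Assign failure probability $\delta/4$ to the last call of $\mathtt{Base}$ and $\delta/4$ to collecting its examples. Assign $\delta/(4k+2)$ to each of the other $2k+1$ training and collection steps. Assume that no step fails.

Let $u_t=\nu(A_t\cap\{g\ne y^\star\})$. We show by induction that $u_t\le\beta_t$ for $t\le k$. This holds for $t=0$, since $\beta_0=1$. Given $u_t\le\beta_t$, the filter keeps an example with overall probability at most $\beta_t+\alpha+u_t\le3\beta_t$. A wrong answer is rejected with probability at least $1/2$. Hence, on prompts,

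$$
\nu_t\ge\frac\nu3\ \text{ everywhere},\qquad\nu_t\ge\frac\nu{6\beta_t}\ \text{ on }A_t\cap\{g\ne y^\star\}.\tag{5}
$$

The predictor $g_t$ is wrong throughout $A_{t+1}\cap\{g\ne y^\star\}$. The second part of (5) therefore gives $u_{t+1}\le6\beta_t\eta_t$. For $t<k$ this is at most $\beta_t/2\le\beta_{t+1}$, which completes the induction. For $t=k$ it is at most $\theta$.

Outside $A_{k+1}$, at least one of $g,g_0,\dots,g_k$ is wrong. The first part of (5) gives $\nu(A_{k+1}^c)\le\eta+3(k+1)\eta\le1/4$. So the output is a $\theta$-layer.

The last call uses $O(\bar d(\delta)(k+\alpha/\theta))$ units, and the other calls use $O(k^2(d+\log(k/\delta)))$ in total. The bound on examples follows from Lemma 11 and (F1), because $1/(\eta_t\beta_t)\le16(k+1)/\theta$ for every $t$. ∎

**Proof of Lemma 10.** Write $D=D(\theta,\sigma,\delta)$, and take $N=\lceil C_1\sigma D/(\gamma^2\theta)\rceil$ for a large constant $C_1$. Since $\eta\ge\theta/16$, Lemma 11 gives the stated costs and $\log|\mathcal H|\lesssim D$. Each of the finitely many probabilistic steps below is assigned a constant fraction of $\delta$.

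Condition on $\mathcal H$. Let

$$\Gamma=|\mathcal H|\,(e\max\{1,2NT/d\})^d,\qquad\Lambda=\frac{\log(e\Gamma/\delta)}N.$$

By (F2), the sets $A_{h,\pi}^c$ have at most $\Gamma$ patterns on any $2N$ points. The same holds for the sets $A_{h,\pi}\cap\{h_T\ne y^\star\}$.

Using $d\log(D/d)\le D$, we get $\log(e\Gamma/\delta)\lesssim D\log C_1$. So for any desired constant $c_1>0$, a large enough $C_1$ ensures

$$
\Lambda\le c_1\gamma^2\theta/\sigma,\qquad\text{and hence}\qquad\Lambda\le16c_1\eta,\qquad\sqrt{\alpha\eta\Lambda}\le\sqrt{c_1}\,\gamma\theta.\tag{6}
$$

*A feasible pair without errors.* Let $h^\circ\in\mathcal H$ have CoT error at most $\eta$. The set $A_{h^\circ,\pi^\star}$ has mass at least $1-\eta$, and $h^\circ$ is correct on all of it. By a Chernoff bound and (6), the pair $(h^\circ,\pi^\star)$ is feasible with the required probability.

Let $(h,\pi)$ be the selected pair. By (F3), $\nu(A_{h,\pi}^c)\le4\eta+O(\Lambda)\le1/4$.

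*Concentration of the noise.* Condition on the $N$ prompts. Define

$$\xi_i(y)=\mathbb E[V_i(y)\mid x_i]-V_i(y),\qquad\xi_i=\xi_i(y^\star(x_i)).$$

These variables are centered, bounded by $1$ in absolute value and independent across $i$. Their variances are at most $\alpha$.

For a feasible pair, let $I$ index the examples in its agreement set, and let $W\subseteq I$ index those on which its answer is wrong. Put $w=|W|/N$ and $X=\sum_{i\in W}\big(\xi_i(h_T(x_i))-\xi_i\big)$.

There are at most $\Gamma$ choices of $(h,I)$, and each determines $W$. Bernstein's inequality and a union bound give, simultaneously for all feasible pairs,

$$
\frac1N\Big|\sum_{i\notin I}\xi_i\Big|\lesssim\sqrt{\alpha\eta\Lambda}+\Lambda,\qquad
\frac1N\Big|\sum_{i\in I}\xi_i\Big|\lesssim\sqrt{\alpha\Lambda}+\Lambda,\qquad
\frac{|X|}N\lesssim\sqrt{\alpha w\Lambda}+\Lambda.\tag{7}
$$

*Comparing rejection rates.* By uniformity, a correct answer is rejected with a fixed probability $\alpha_0\le\alpha$. A wrong answer is rejected with probability at least $1-\alpha\ge\alpha_0+\gamma$.

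Let $I^\circ$ be the index set of $(h^\circ,\pi^\star)$. The selected pair has no larger rejection rate than this pair, so

$$\frac{\gamma|W|+\sum_{i\in I}\xi_i+X}{|I|}\le\frac{\sum_{i\in I^\circ}\xi_i}{|I^\circ|}.$$

Rearranging,

$$
\gamma|W|\le\Big(\frac{|I|}{|I^\circ|}-1\Big)\sum_{i\in I^\circ}\xi_i+\sum_{i\notin I}\xi_i-\sum_{i\notin I^\circ}\xi_i-X.
$$

Feasibility gives $\big||I|/|I^\circ|-1\big|\le4\eta$. Substituting (7) and using $\eta\le\sqrt\eta$,

$$\gamma w\lesssim\sqrt{\alpha\eta\Lambda}+\sqrt{\alpha w\Lambda}+\Lambda.$$

The AM–GM inequality and (6) now give

$$w\lesssim\frac{\sqrt{\alpha\eta\Lambda}}\gamma+\frac\Lambda{\gamma^2}\lesssim\sqrt{c_1}\,\theta.$$

By (F3), $\nu(A_{h,\pi}\cap\{h_T\ne y^\star\})\le2w+O(\Lambda)$, which is at most $\theta$ for small enough $c_1$. ∎
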